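# Beyond the replica trick: the theory of data pruning via one change of variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of data pruning of Sorscher, Geirhos, Shekhar, Ganguli and Morcos rests on three equations for the test error of a max-margin perceptron trained on pruned data. These equations come from a long, non-rigorous replica calculation. Rigorous results of the same kind rely on Gaussian comparison inequalities, leave-one-out estimates or random matrix theory. Here we prove the equations using only calculus and the law of large numbers. We show that an explicit shift of the student's fields has density at most $4\sqrt N$ times the standard Gaussian density, where $N$ is the input dimension. Two short inequalities then determine the margin and the overlaps together, and show that the equations have a unique solution. The proof covers every sample ratio, pruning distribution and probe angle.

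## 1 Introduction

Which training examples can be discarded, and at what cost in accuracy? Sorscher et al. [1] answered this question for the student-teacher perceptron. Their main result (Eqs. 1–3 in App. A.2 of [1]) determines the test error from the size of the pruned dataset, its distribution along a probe direction, and the angle between probe and teacher. It underlies their predictions that the best examples to keep depend on how much data there is, and that pruning can beat power law scaling.

The obstacle to a proof is that the student depends on the data, so its fields on the training examples are not Gaussian. Physicists correct for this by subtracting a reaction term. Here we ask whether the corrected fields can be shown to be nearly Gaussian directly, at finite size and before any order parameter is known. Our contributions are:

1. We bound the joint density of the corrected fields by $4\sqrt N$ times the Gaussian density. The proof is one change of variables and the inequality $x^k/k!\le e^x$.
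2. We deduce the equations of [1] from two inequalities, which give both:
   - (a) convergence of the margin, the overlaps and the test error;
   - (b) uniqueness of the solution.
3. For a perfect probe, we deduce that keeping only the hardest examples is harmful when few are kept, and can give exponentially small error when many are kept.

## 2 Background and related work

### 2.1 Statistical mechanics of margins

The calculation in [1] extends Gardner's replica analysis of the perceptron [2]. Mézard [3] recovered Gardner's results by the cavity method, and the shift we use is the reaction term of that method. Bellec [4] uses related data-dependent corrections for regularized estimators.

### 2.2 Rigorous routes to replica formulas

**Gaussian comparison.** The shortest established route starts from Gordon's inequality [5]. Stojnic [6] used it to prove Gardner's capacity formula, and [7] developed it into the convex Gaussian min-max theorem. The results closest to ours come from this method. Montanari, Ruan, Sohn and Yan [8] treat max-margin classifiers on unpruned Gaussian data with general covariance. Kolossov, Montanari and Tandon [9] treat convex risk minimization after data selection. To locate the optimizer this way, one compares with an auxiliary problem in both directions, proves uniform convergence of that problem, proves that its limit has a unique optimizer, and transfers this back to the original problem.

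**Leave-one-out.** Cui and Lu [10] analyze data selection with smooth regularized losses by nested leave-one-out estimates. They also allow the probe to be trained on the same data.

**Counting critical points.** Maillard, Ben Arous and Biroli [11] and Asgari, Montanari and Saeed [12] apply the Kac–Rice formula to empirical risks, and [12] obtains sharp asymptotics for convex losses. They estimate a random determinant by random matrix theory and then optimize over probability measures. Our Eq. (7) is a Kac–Rice bound of the same type. The expansion of such determinants in curvatures, and its link to Gaussian tubes, underlies Taylor's kinematic formula [13].

**Summary.** We know of no written proof of the equations of [1] themselves, although we expect that the comparison method can be adapted to give one. Our contribution is a more direct proof. The step we believe is new is to absorb the Kac–Rice determinant into the Jacobian of the cavity shift, so that its asymptotics are never needed. After that step there is no comparison theorem, minimax theorem, uniform convergence or separate uniqueness argument.

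## 3 A rigorous theory of data pruning

We describe the argument here. App. A contains the precise statement and the complete proof. Write the label-signed inputs as the rows of a matrix $[V,G]$. The block $V$ holds the coordinates in the plane of teacher and probe. The block $G$ holds the other $n$ coordinates, which are independent standard Gaussians.

**The shifted fields are almost Gaussian.** Let $u$ be the direction of the student outside that plane, and let $\lambda$ be the vector of weights it places on the examples. After a slight smoothing of the margin, we show that
$$\hat g=Gu-\sqrt n\,\lambda/|\lambda|$$
has density at most $4\sqrt n$ times the standard Gaussian density. For true Gaussians, Chebyshev's inequality bounds the failure probability of the law of large numbers by $O(1/n)$. Hence that law also holds for $\hat g$.

**Two tests determine the student.** Any solution of the equations proposes a student, together with weights on the examples. We test the proposed student against the true weights, and the true student against the proposed weights. The two resulting inequalities force the order parameters to agree in the limit. Since a sequence has only one limit, the solution is unique.

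**Hard examples hurt when scarce and help when abundant.** Let a perfect probe keep the hardest fraction $f$ of the data, leaving $\alpha$ examples per parameter. As $f\to0$, the limiting error tends to chance if $\alpha<2$ and is $O(f)$ if $\alpha>2$ (App. A.7). Taking $f=e^{-\alpha}$ gives at least exponential decay in the pruned dataset size, as predicted in [1].

## 4 Discussion

**Summary.** The equations of [1] follow from one finite-size density bound, the law of large numbers, and the optimality conditions of the student.

**Limitations.** As in the theory of [1], the probe is independent of the unpruned data, and inputs are exactly Gaussian orthogonally to it. We prove convergence in probability, without a rate. We do not address the information gain calculation, the estimate of the smallest useful pruning fraction, or the experiments of [1].

**Outlook.** The density bound uses only that the loss is smooth and convex with nonvanishing gradient, and it allows any $V$. It may therefore shorten other analyses of convex learning with Gaussian data.

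## References

[1] B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, A. S. Morcos. Beyond neural scaling laws: beating power law scaling via data pruning. *NeurIPS*, 2022. arXiv:2206.14486.

[2] E. Gardner. The space of interactions in neural network models. *J. Phys. A* 21, 1988.

[3] M. Mézard. The space of interactions in neural networks: Gardner's computation with the cavity method. *J. Phys. A* 22, 1989.

[4] P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv preprint, 2022.

[5] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[6] M. Stojnic. Another look at the Gardner problem. arXiv preprint, 2013.

[7] C. Thrampoulidis, S. Oymak, B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

[8] A. Montanari, F. Ruan, Y. Sohn, J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544.

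[9] G. Kolossov, A. Montanari, P. Tandon. Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.

[10] H. Cui, Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.

[11] A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143.

[12] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

[13] J. E. Taylor. A Gaussian kinematic formula. *Ann. Probab.* 34, 2006.

# Appendix

## A Data pruning for the perceptron: complete proofs

### A.1 Problem setup

The teacher $T$ and the probe $J_{\rm probe}$ are unit vectors in $\mathbb R^N$ at angle $\theta$. The pruned dataset consists of $P$ independent inputs $x^\mu$ with labels $y^\mu=\operatorname{sign}(T\cdot x^\mu)$, where $P/N\to\alpha\in(0,\infty)$. Each input has a component $z\sim p$ along the probe and an independent standard Gaussian component orthogonal to it. Only the products $y^\mu x^\mu$ matter, and they are unchanged by $x^\mu\mapsto-x^\mu$. We therefore replace $p$ by its symmetrization, without loss of generality.

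The student $J_N$ is the unit vector maximizing $\min_\mu J\cdot y^\mu x^\mu$, and $\kappa_N$ is the maximum. Its overlaps are $R_N=J_N\cdot T$ and $\rho_N=J_N\cdot J_{\rm probe}$. Its error on a fresh unpruned Gaussian input is $\varepsilon_N=\arccos(R_N)/\pi$.

Choose coordinates with $J_{\rm probe}=(1,0,\dots,0)$ and $T=(\cos\theta,\sin\theta,0,\dots,0)$. Put $d=2$, or $d=1$ if $\theta=0$, and $n=N-d$. We also regard $T$ as a vector in $\mathbb R^d$.

The matrix with rows $y^\mu x^\mu$ is $[V,G]$, where $G\in\mathbb R^{P\times n}$ is standard Gaussian and independent of $V\in\mathbb R^{P\times d}$. The rows $v^\mu$ of $V$ are independent copies of a vector $v$. For $d=1$ we have $v=|z|$. For $d=2$, the law of $v$ is $p\otimes\mathcal N(0,1)$ conditioned on $T\cdot v>0$, an event of probability $1/2$.

Finally, let $\xi=(v,g)$ with $g\sim\mathcal N(0,1)$ independent of $v$, and let $e_\perp$ be the last basis vector of $\mathbb R^{d+1}$.

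### A.2 Main result and overview

Write $H(x)=\mathbb P(g>x)$, and let $\langle\cdot\rangle$ denote the average over $z\sim p$. Following [1], set
$$
\begin{aligned}
\Lambda&=\sqrt{\sin^2\theta-R^2-\rho^2+2\rho R\cos\theta},\\
\Gamma&=z(\rho R-\cos\theta)-t(R-\rho\cos\theta),\\
\Delta&=z^2(\rho^2+\cos^2\theta-2\rho R\cos\theta)+2tz(R\cos\theta-\rho)+t^2\sin^2\theta .
\end{aligned}
$$
Abbreviate
$$
\mathcal A=\frac{e^{-(t-\rho z)^2/(2(1-\rho^2))}}{\sqrt{2\pi(1-\rho^2)}}\,H\!\Big(\frac{\Gamma}{\Lambda\sqrt{1-\rho^2}}\Big),
\qquad
\mathcal B=\frac{e^{-\Delta/(2\Lambda^2)}}{2\pi\Lambda}.
$$
The equations of [1] are
$$\frac{R-\rho\cos\theta}{\sin^2\theta}=2\alpha\Big\langle\int_{-\infty}^\kappa\mathcal B\,(\kappa-t)\,dt\Big\rangle,\tag{1}$$
$$1-\frac{\rho^2+R^2-2\rho R\cos\theta}{\sin^2\theta}=2\alpha\Big\langle\int_{-\infty}^\kappa\mathcal A\,(\kappa-t)^2\,dt\Big\rangle,\tag{2}$$
$$\frac{\rho-R\cos\theta}{\sin^2\theta}=2\alpha\Big\langle\int_{-\infty}^\kappa\frac{\mathcal A\,(z-\rho t)+\mathcal B\,(\rho R-\cos\theta)}{1-\rho^2}\,(\kappa-t)\,dt\Big\rangle.\tag{3}$$
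For a perfect probe, with $t=R|z|+\sqrt{1-R^2}\,g$, they are
$$R=\alpha\,\mathbb E\Big[(\kappa-t)_+\frac{|z|-Rt}{1-R^2}\Big],\qquad 1-R^2=\alpha\,\mathbb E(\kappa-t)_+^2.\tag{4}$$

**Theorem 1.** *Let $\alpha>0$ and let $p$ have finite variance.*

*(i) If $0<\theta<\pi$, then (1)–(3) have exactly one solution with $\kappa>0$ and $\Lambda>0$, and $(R_N,\rho_N,\kappa_N)\to(R,\rho,\kappa)$ in probability.*

*(ii) If $\theta=0$ and $p$ has no atoms, then (4) has exactly one solution with $\kappa>0$ and $|R|<1$, and $(R_N,\kappa_N)\to(R,\kappa)$ in probability.*

*In both cases $\varepsilon_N\to\varepsilon=\arccos(R)/\pi$ in probability.*

The conditions on $p$ hold whenever a positive fraction of Gaussian data is kept. App. B treats infinite variance and atoms.

Section A.3 proves the density bound and A.4 applies it to the student. Section A.5 rewrites the equations and shows that they have a solution. Section A.6 proves the theorem.

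### A.3 The change of variables

Let $F$ be a smooth function with nonvanishing gradient on an open set $\Omega\subset\mathbb R^P$, and put $\nu=\nabla F/|\nabla F|$. Assume the following weak form of convexity: for all $h,h'\in\Omega$ there is $c>0$ with
$$F(h')-F(h)\ge c\,\nu(h)\cdot(h'-h).\tag{5}$$
Let $\varphi$ be the standard Gaussian density on $\mathbb R^P$.

**Lemma 2.** *Let $G\in\mathbb R^{P\times n}$ be standard Gaussian. Let $u=u(G)$ be a measurable unit vector such that, almost surely, $h=Gu\in\Omega$ and $G^\top\nu(h)=-\tau u$ for some $\tau\ge0$. Then $\hat g=h+\sqrt n\,\nu(h)$ has a density bounded by $4\sqrt n\,\varphi$.*

*Proof.* Put $r=\sqrt n$. Let the columns of $A$ and $B$ be orthonormal bases of $\nu(h)^\perp$ and $u^\perp$, chosen smoothly on local charts. None of the integrals below depends on this choice. Put
$$M=A^\top(D\nu)A=A^\top(\nabla^2F)A/|\nabla F|.$$

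*The shift.* By (5), $h$ minimizes $F$ on $\Omega\cap(h+\nu(h)^\perp)$, so $M$ is positive semidefinite. Since $\nu^\top D\nu=0$, the map $h\mapsto h+r\nu(h)$ has Jacobian $\det(I+rM)$.

This map is injective. Indeed, suppose $h+r\nu=h'+r\nu'$ with $h\ne h'$. Then $\nu\neq\nu'$ and $\nu\cdot(h'-h)=r(1-\nu\cdot\nu')>0$. So $F(h')>F(h)$ by (5), and by symmetry $F(h)>F(h')$, a contradiction.

Since $\tau=-\nu\cdot h$, we also have
$$\varphi(h+r\nu)=\varphi(h)\,e^{r\tau-r^2/2}.\tag{6}$$

*The matrix.* The hypothesis says that $G=hu^\top+Z$ with $Zu=0$ and $Z^\top\nu=0$. Thus $Z=AWB^\top$ for some $W\in\mathbb R^{(P-1)\times(n-1)}$. The triple $(h,u,W)$ has $Pn$ degrees of freedom, and $|G|^2=|h|^2+|W|^2$ in Frobenius norm.

Write $du=B\,d\omega$. Differentiating $G=hu^\top+Z$ and the two constraints on $Z$ gives
$$
\begin{aligned}
(dG)\,u&=dh-AW\,d\omega,\\
B^\top(dG)^\top\nu&=-W^\top A^\top (D\nu)\,dh-\tau\,d\omega,\\
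A^\top(dG)\,B&=dW+(\text{terms linear in }dh,\,d\omega).
\end{aligned}
$$
The left sides are orthonormal coordinates of $dG$. Eliminating $dh$ from the second line by the first, we find that $(h,u,W)\mapsto G$ has absolute Jacobian $\det(\tau I+W^\top MW)$.

Almost every $G$ is the image of at least one triple with $\tau\ge0$. So for any Borel set $E$, changing variables and integrating out $u$ gives
$$
\mathbb P(\hat g\in E)\le\frac{|\mathbb S^{n-1}|}{(2\pi)^{(n-1)/2}}\int_{\Omega\cap\{\tau\ge0\}}\mathbf 1_E(h+r\nu)\,\varphi(h)\,\mathbb E_W\det(\tau I+W^\top MW)\,dh,\tag{7}
$$
where $W$ is now standard Gaussian.

*The determinant.* Let $S_i\ge0$ be the $i$th elementary symmetric polynomial in the eigenvalues of $M$. The determinant of an $i\times i$ standard Gaussian matrix has mean square $i!$. Diagonalizing $M$ and applying the Cauchy–Binet formula, we see that each principal $i\times i$ minor of $W^\top MW$ has mean $i!\,S_i$. Hence
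$$
\mathbb E_W\det(\tau I+W^\top MW)=(n-1)!\sum_{i=0}^{n-1}\frac{\tau^{n-1-i}}{(n-1-i)!}\,S_i\;\le\;\frac{(n-1)!}{r^{n-1}}\,e^{r\tau}\det(I+rM),
$$
where we used $(r\tau)^k/k!\le e^{r\tau}$ and $\sum_ir^iS_i=\det(I+rM)$.

Insert this in (7). By (6), the factor $e^{r\tau}$ turns $\varphi(h)$ into $e^{r^2/2}\varphi(h+r\nu)$. The factor $\det(I+rM)$ is the Jacobian of the injective shift. Therefore $\mathbb P(\hat g\in E)\le C_n\int_E\varphi$, where
$$
C_n=\frac{|\mathbb S^{n-1}|\,(n-1)!\,e^{n/2}}{(2\pi n)^{(n-1)/2}}=\sqrt{2\pi n}\,\frac{n!}{(n/2)!}\Big(\frac e{2n}\Big)^{n/2}\le2\sqrt{\pi n}\,e^{1/(12n)}\le4\sqrt n
$$
by Stirling's bounds. ∎

### A.4 The cavity fields

We use the standard log-sum-exp smoothing of the minimum. Let $L(m)=N^{-1}\log\sum_\mu e^{-Nm_\mu}$, and let $K=(a,b)\in\mathbb R^d\times\mathbb R^n$ be the unique minimizer of
$$\tfrac12|K|^2+L([V,G]K).$$
Put $m=[V,G]K$ and $\lambda=-\nabla L(m)$. Then $\lambda$ is a probability vector, and its entropy $N(\lambda\cdot m+L(m))$ is at most $\log P$. Also $-L(m)\le\min_\mu m_\mu$. With $\eta=N^{-1}\log P\to0$, stationarity gives
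$$K=[V,G]^\top\lambda,\qquad |K|^2=\lambda\cdot m\le\min_\mu m_\mu+\eta.\tag{8}$$

Almost surely $b\ne0$. Indeed, if $b=0$ then $a$ minimizes $\frac12|a|^2+L(Va)$. In that case $\lambda$ equals a nonzero vector determined by $V$ alone, and $G^\top$ annihilates that vector with probability zero. We may therefore define
$$u=b/|b|,\qquad\hat g=Gu-\sqrt n\,\lambda/|\lambda| .$$

**Lemma 3.** *Given $V$, the density of $\hat g$ is at most $4\sqrt n\,\varphi$. Consequently*
$$\frac1n\sum_\mu\psi(v^\mu,\hat g_\mu)\to\alpha\,\mathbb E\,\psi(v,g)\quad\text{in probability}$$
*for every measurable $\psi$ with $|\psi(v,0)|\le C(1+|v|^2)$ and $|\psi(v,g)-\psi(v,0)|\le C(1+|v|)(1+g^2)$.*

*Proof.* Fix $V$ and define
$$F(h)=\min_{k\in\mathbb R^{d+1}}\ \tfrac12|k|^2+L([V,h]k).$$
By strong convexity and the implicit function theorem, the minimizer $k(h)$ is smooth. It is characterized by $k(h)=[V,h]^\top\lambda(h)$, where $\lambda(h)=-\nabla L([V,h]k(h))$.

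Let $\zeta(h)$ be the last coordinate of $k(h)$. Then $\nabla F=-\zeta(h)\lambda(h)$, so on $\Omega=\{\zeta>0\}$ we have $\nu=-\lambda(h)/|\lambda(h)|$. Writing $k=k(h)$ and $k'=k(h')$, convexity of $|\cdot|^2$ and of $L$ gives
$$
F(h')-F(h)\ge k\cdot(k'-k)-\lambda(h)\cdot\big([V,h']k'-[V,h]k\big)=-\zeta(h')\,\lambda(h)\cdot(h'-h).
$$
This is (5). At $h=Gu$, (8) shows that $k(h)=(a,|b|)$ and $\lambda(h)=\lambda$. Thus $h\in\Omega$ and $G^\top\nu=-(|b|/|\lambda|)\,u$, and Lemma 2 gives the density bound.

Now put $\bar\psi(v)=\mathbb E_g\psi(v,g)$. The density bound and Chebyshev's inequality give
$$
\mathbb P\Big(\Big|\sum_\mu\big(\psi(v^\mu,\hat g_\mu)-\bar\psi(v^\mu)\big)\Big|>\delta n\ \Big|\ V\Big)\le4\sqrt n\cdot\frac{C'\sum_\mu(1+|v^\mu|^2)}{\delta^2n^2}.
$$
The right side has mean $O(n^{-1/2})$. The ordinary law of large numbers for $\bar\psi(v^\mu)$ finishes the proof. ∎

### A.5 The saddle point equations

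Collect the order parameters in a unit vector $j\in\mathbb R^{d+1}$ with last coordinate $s>0$:
$$j=(\rho,\sigma,s),\qquad\sigma=\frac{R-\rho\cos\theta}{\sin\theta},\qquad s=\frac{\Lambda}{\sin\theta}.$$
If $\theta=0$, take $j=(R,s)$ with $s=\sqrt{1-R^2}$. Put $t=j\cdot\xi$ and $\ell=(\kappa-t)_+$.

**Lemma 4.** *Equations (1)–(3), or (4) if $\theta=0$, are equivalent to*
$$\alpha\,\mathbb E\ell^2=s^2,\qquad\alpha\,\mathbb E[\ell\,\xi]+s\,e_\perp=c\,j\quad\text{for some }c\in\mathbb R.\tag{9}$$
*In that case $c=\alpha\kappa\,\mathbb E\ell$.*

*Proof.* Taking the inner product with $j$ in (9) gives $c=\alpha\mathbb E[\ell(t+\ell)]=\alpha\kappa\mathbb E\ell$.

Let $d=2$. Given $v_1=z$, and before conditioning on $T\cdot v>0$, the pair $(t,T\cdot v)$ is Gaussian. Its means are $\rho z$ and $z\cos\theta$, its variances are $1-\rho^2$ and $\sin^2\theta$, and its covariance is $R-\rho\cos\theta$. The covariance matrix has determinant $\Lambda^2$, and the density at $(t,0)$ is $\mathcal B$.

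Given $t$ as well, $T\cdot v$ has mean $-\Gamma/(1-\rho^2)$ and variance $\Lambda^2/(1-\rho^2)$. So after conditioning, $(v_1,t)$ has law $2\mathcal A\,p(dz)\,dt$. Hence (2) is the first equation in (9).

Put $Q=\mathbb P(t<\kappa)$ and $D=2\langle\int_{-\infty}^\kappa\mathcal B\,(\kappa-t)\,dt\rangle$. Gaussian integration by parts gives
$$\mathbb E[\ell g]=-sQ,\qquad\mathbb E[\ell v_2]=-\sigma Q+D\sin\theta,$$
where the last term comes from the boundary $T\cdot v=0$. The three coordinates of the vector equation in (9), from last to first, therefore say
$$c=1-\alpha Q,\qquad\sigma=\alpha D\sin\theta,\qquad\rho=\alpha\mathbb E[\ell v_1]+\alpha\rho Q.\tag{10}$$
The middle equation is (1).

In (3), substitute $v_1-\rho t=(1-\rho^2)v_1-\rho(\sigma v_2+sg)$ and use the same two identities. It becomes
$$\rho-\sigma\cot\theta=\alpha\mathbb E[\ell v_1]+\alpha\rho Q-\alpha D\cos\theta .$$
Given (1), this is the last equation in (10).

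For $d=1$, omit $v_2$, $\sigma$ and $D$, and put $\rho=R$. The same substitution gives (4). ∎

**Lemma 5.** *Equations (9) have a solution with $\kappa>0$ and $s>0$.*

*Proof.* We use the variational form of the margin familiar from [2, 8]. Let
$$\Phi(\kappa,j)=\alpha\,\mathbb E(\kappa-j\cdot\xi)_+^2-s^2,$$
which is a $C^1$ function. Maximize $\kappa$ subject to $|j|=1$, $s\ge0$ and $\Phi\le0$. The feasible set is closed and nonempty. On it $\kappa$ is bounded above, because $\Phi\ge\alpha\mathbb E(\kappa-|\xi|)_+^2-1$. So a maximizer exists.

Let $\kappa_0=\operatorname{ess\,inf}T\cdot v\ge0$. Feasible points with $s=0$ satisfy $\kappa\le\operatorname{ess\,inf}j\cdot\xi\le\kappa_0$. For $d=1$ the last inequality is clear. For $d=2$ it holds because the support of $v$ contains a pair $\pm(z,-z\cot\theta)$.

On the other hand, $T\cdot v$ has no atom at $\kappa_0$, so dominated convergence gives
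$$\delta^{-2}\,\mathbb E(\kappa_0+\delta-T\cdot v-\delta g)_+^2\to0\qquad(\delta\downarrow0).$$
For small $\delta$, the vector $j=(T,\delta)/\sqrt{1+\delta^2}$ is therefore feasible with $\kappa=(\kappa_0+\delta)/\sqrt{1+\delta^2}>\kappa_0$. Hence the maximizer has $\kappa>0$ and $s>0$.

At the maximal $\kappa$ we have $\Phi(\kappa,\cdot)\ge0$ on the half-sphere, since otherwise $\kappa$ could be increased. So at the maximizer $\Phi=0$ and $\nabla_j\Phi$ is parallel to $j$. These are the equations (9). ∎

### A.6 The generalization error: proof of Theorem 1

Let $(\kappa,j)$ be any solution of (9) with $\kappa>0$ and $s>0$. All limits below are in probability. Put
$$k=(a,|b|),\qquad \Xi=[V,\hat g],\qquad X=[V,Gu]=\Xi+\sqrt n\,\frac{\lambda}{|\lambda|}\,e_\perp^\top .$$
By (8), $k=X^\top\lambda$, and every entry of $Xk=m$ is at least $|k|^2-\eta$. We show that $k\to\kappa j$. Lemma 3 applies to $\ell$, to $\ell^2$ and to the coordinates of $\ell\xi$, for any value of $\kappa$.

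*Test $j$ against the true weights.* Fix $\kappa'<\kappa$ and let $w'=(\kappa'-\Xi j)_+$, taken entrywise. By Lemma 3,
$$|w'|^2/n\to\alpha\mathbb E(\kappa'-t)_+^2<s^2.$$
So, with probability tending to one,
$$k\cdot j=\lambda\cdot\Xi j+s\sqrt n\,|\lambda|\ \ge\ \kappa'+|\lambda|\big(s\sqrt n-|w'|\big)\ \ge\ \kappa'.\tag{11}$$

*Test $k$ against the proposed weights.* Let $w=(\kappa-\Xi j)_+$. Since $w\ge0$, the Cauchy–Schwarz inequality gives
$$(|k|^2-\eta)\sum_\mu w_\mu\ \le\ w\cdot Xk\ \le\ k\cdot\big(\Xi^\top w+\sqrt n\,|w|\,e_\perp\big).\tag{12}$$
Divide by $n$. By Lemma 3, $n^{-1}\sum_\mu w_\mu\to\alpha\mathbb E\ell>0$. By Lemmas 3 and 4, the vector in parentheses, divided by $n$, tends to
$$\alpha\mathbb E[\ell\xi]+se_\perp=(\alpha\mathbb E\ell)\,\kappa j.$$
Hence $|k|^2\le\kappa\,k\cdot j+o(1)(1+|k|)$. In particular $|k|$ is bounded in probability, and
$$|k-\kappa j|^2\le\kappa(\kappa-k\cdot j)+o(1).$$
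As $\kappa'<\kappa$ was arbitrary in (11), it follows that $k\to\kappa j$.

*Remove the smoothing.* By (8) and the definition of $\kappa_N$,
$$|K|\ \ge\ K\cdot J_N=\lambda\cdot[V,G]J_N\ \ge\ \kappa_N\ \ge\ \frac{\min_\mu m_\mu}{|K|}\ \ge\ |K|-\frac\eta{|K|}.$$
Since $|K|=|k|\to\kappa>0$, we get $\kappa_N\to\kappa$ and $\big|J_N-K/|K|\big|\to0$. So the first $d$ coordinates of $J_N$ converge to those of $j$, which is the claimed convergence of the overlaps.

A solution exists by Lemma 5. Every solution is the limit of the same sequence, so there is only one. ∎

**Remark.** One may instead keep exactly the fraction $f$ of a Gaussian dataset with smallest $|z|$, or with largest $|z|$. This selection does not involve $G$, and it differs from selection at the limiting threshold in $o(N)$ examples. The averages in Lemma 3 have the same limits, so the theorem is unchanged.

### A.7 Perfect teacher-probe overlap

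**Corollary 6.** *Let $\theta=0$, and let $p$ be the standard Gaussian law conditioned on $|z|\le\gamma$, so that the fraction kept is $f=1-2H(\gamma)$.*

*(a) If $\alpha<2$, then $\varepsilon\to1/2$ as $f\to0$.*

*(b) If $\alpha>2$, then $\varepsilon\le\gamma\alpha/(\alpha-2)$. In particular, $f=e^{-\alpha}$ gives $\varepsilon=O(e^{-\alpha})$ as $\alpha\to\infty$.*

*Proof.* The first coordinate of (9) reads $\kappa R\,\mathbb E\ell=\mathbb E[\ell|z|]$, so $0<\kappa R\le\gamma$.

(a) Since $\mathbb Eg_+^2=1/2$, there is $\kappa_\alpha>0$ with $\alpha\mathbb E(\kappa_\alpha-g)_+^2=1$. The point $(\kappa_\alpha,e_\perp)$ is feasible in Lemma 5. So $\kappa\ge\kappa_\alpha$, and $0<R\le\gamma/\kappa_\alpha\to0$.

(b) By (9) and convexity,
$$\frac1\alpha=\frac{\mathbb E\ell^2}{s^2}\ge\mathbb E\Big(g-\frac\gamma s\Big)_+^2\ge\frac12-\frac{2\gamma}s\,\mathbb Eg_+\ge\frac12-\frac\gamma s.$$
Thus $s\le2\gamma\alpha/(\alpha-2)$. Since $R>0$, we have $\varepsilon=\arcsin(s)/\pi\le s/2$. Finally $\gamma=O(f)$ as $f\to0$. ∎

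## B Heavy tails and atoms

The cases below cannot arise from keeping a positive fraction of Gaussian data. We include them because [1] allows an arbitrary $p$. Reversing the probe if necessary, assume $0\le\theta\le\pi/2$.

**Infinite variance, $\theta<\pi/2$.** Put $Y=1+|v_2|+|g|$. If $\theta=0$, read $v_2=0$ and $\rho=R$. Since $v_1\ge-|v_2|\tan\theta$, we have $\ell\le CY$ whenever $\rho\ge0$. If $\rho>0$, then also $|v_1|\le CY$ on $\{\ell>0\}$. The constants are locally uniform in the parameters.

Perform the maximization in Lemma 5 over $\rho\ge0$. At $\rho=0$, the variable $\ell$ does not involve $v_1$, and $\mathbb E[v_1\mid v_2]\in(0,\infty]$ because $p$ is symmetric and unbounded. By Fatou's lemma, $\Phi$ decreases to first order as $\rho$ increases from zero along the sphere. So the maximizer has $\rho>0$.

There, every function that we average is bounded by $CY^2$, which has all moments. The proof therefore goes through, with uniqueness among solutions having $\rho>0$.

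**Infinite variance, $\theta=\pi/2$.** Now $v_1$ is symmetric and independent of $(v_2,g)$. Take $\rho=0$, and take $(R,\kappa)$ from (4) for unpruned Gaussian data. This solves (1)–(3), with $\langle z\rangle=0$ read as a principal value if $p$ has no mean.

Inequality (11) is unchanged. Inequality (12) holds for every $w\ge0$. Apply it to $w_\mu\mathbf 1\{|v_1^\mu|\le C\}$, and let $C\to\infty$ after $N\to\infty$. This again gives $k\to\kappa j$.

**Atoms, $\theta=0$.** For the labels to be defined we need $p(\{0\})=0$. Only an atom of $|z|$ at $\kappa_0$ affects the proof. Let $q>0$ be its mass, so that $\kappa_0>0$.

If $\alpha q<2$, replace $\kappa_0+\delta$ by $\kappa_0+c\delta$ in Lemma 5, where $c>0$ is small enough that $\alpha q\,\mathbb E(c-g)_+^2<1$. The conclusion of Theorem 1(ii) is unchanged.

If $\alpha q\ge2$, apply (12) with $w_\mu=\mathbf 1\{v^\mu=\kappa_0\}(-\hat g_\mu)_+$. By Lemma 3,
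$$\frac{w\cdot\hat g+\sqrt n\,|w|}{n}\to-\frac{\alpha q}2+\sqrt{\frac{\alpha q}2}\le0 .$$
So $a^2+|b|^2\le\kappa_0a+o(1)(1+|k|)$. Also $a=\sum_\mu\lambda_\mu v^\mu\ge\kappa_0$. Hence $k\to(\kappa_0,0)$, and the last step of A.6 gives $\kappa_N\to\kappa_0$ and $R_N\to1$. In this case the student recovers the teacher and equations (4) degenerate.
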